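# Switching Structure and (1+ε)-Optimal Scheduling for the AoI in Resource-Constrained Multi-Source Relaying Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the weighted sum average age of information (AoI) in the relaying system of Zakeri, Moltafet, Leinonen, and Codreanu. In this system, $I$ sources with Bernoulli arrivals share two buffered, unreliable links under an average transmission budget. Their structural theorem states that optimal relay decisions for the Lagrangian problem are of switching type. For bounded AoI and arrival rates below one, we show that this holds when the second link is error-free, and that it has counterexamples for every other pair of link reliabilities. We then establish a threshold structure that is near-optimal for all parameters. For every $\varepsilon\in(0,1]$, we construct a randomized policy that meets the budget and is within a factor $1+\varepsilon$ of the best causal policy, for bounded or unbounded AoI. Outside a small fraction of state-independent slots, all but $C(\varepsilon)$ sources are scheduled on both links through one threshold each. For fixed $\varepsilon$, reliabilities, and budget, the policy comes from one linear program of size linear in $I$. The constant $C(\varepsilon)$ is very large, so the guarantee is theoretical.

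## I. Introduction

Monitoring and control applications depend on recent measurements. The *age of information* (AoI) quantifies this need by the age of the newest sample available at the receiver [2]. When samples must cross a relay, a scheduler has to coordinate two links, often with a limited number of transmissions.

Zakeri *et al.* [1] modeled this task as a constrained Markov decision process (CMDP). Their main structural result, [1, Theorem 3], concerns the MDP obtained by Lagrangian relaxation. It says that if the relay forwards source $i$ in some state, then it still does so when the AoI of source $i$ at the destination is increased. They use this property in a value iteration algorithm that costs $O(I^2N^{6I})$ per iteration, where $N$ is the AoI bound. They also give a drift-plus-penalty policy and prove that it is feasible. The near-optimality of both policies is supported by simulations.

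We determine the link reliabilities for which the switching property is guaranteed. We then replace it by a structure with a proven performance guarantee for all parameters.

### A. Contributions

- For finite $N$ and arrival rates below one, we prove that the switching property holds in all instances with reliabilities $(p_1,p_2)$ if and only if $p_2=1$. We also give a single-source instance in which no optimal stationary policy has the property (Theorem 1).
- For all parameters, including $N=\infty$, we construct a feasible $(1+\varepsilon)$-optimal policy. It controls at most $C(\varepsilon)$ sources jointly and handles the others through individual thresholds and occasional random slots (Theorem 2).
- We compute this policy from a linear program (LP) of size $C(\varepsilon)(I+\min\{N,1/r\})$, where $r$ is the throughput bound in (3). This removes the exponential dependence on $I$.

### B. Related Works

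Switching and threshold properties were studied in [3] for a bufferless one-hop network and in [4] for a single-source half-duplex relay. In [5], a greedy policy is shown to be optimal for a symmetric relaying system with generate-at-will sources.

For buffered one-hop systems with random arrivals, randomized policies achieve ratio $4$ over erasure links [6] and ratio $3$ in an M/G/1 model [7]. Those models allow source-dependent service parameters, whereas here, as in [1], each link has one reliability. We know of no earlier bounded approximation ratio for the system of [1].

The closest work in method is the approximation scheme of Kenyon, Schabanel, and Young [8] for data broadcast. Their problem has one hop, no losses, and messages that are always available. We take three ideas from it: a pigeonhole partition into three classes, the sampling of blocks from a good schedule, and the stretching of time. In our setting, the schedule must also react to arrivals and losses on two coupled links.

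For one source with memoryless arrivals, threshold rules and transmission upon arrival are known to be optimal in several models [3], [9], [10]. Lemma 2 is a version of this fact for a capped cost. Our backup slots use a stationary randomized rule of the type in [6].

### C. Organization

Section II gives the model, and Section III treats the switching property. Section IV constructs the policy, and Section V analyzes its complexity. Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

We use the model of [1]. At the start of each slot, a packet of source $i\in\{1,\dots,I\}$ reaches the transmitter with probability $\mu_i\in(0,1]$. The transmitter and the relay keep the newest packet of each source.

*Wireless channels:* Link 1 joins the transmitter to the relay, and link 2 joins the relay to the destination. An attempt on link $k$ succeeds with probability $p_k\in(0,1]$. All arrivals and channel outcomes are independent.

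*Decision variables:* In slot $t$, the controller selects a source $\alpha[t]$ for link 1 and a source $\beta[t]$ for link 2. The value $0$ means idle. A causal policy may use the arrivals so far, the outcomes of past attempts, and private randomness.

*Age of information:* The ages of source $i$ at the transmitter, relay, and destination are $\theta_i\le\psi_i\le\delta_i$. They start at zero and grow by one per slot, except that

$$
\begin{aligned}
\theta_i[t+1]&=0 &&\text{if a packet of source $i$ arrives in slot }t+1,\\
\psi_i[t+1]&=\theta_i[t]+1 &&\text{if }\alpha[t]=i\text{ and the attempt succeeds},\\
\delta_i[t+1]&=\psi_i[t]+1 &&\text{if }\beta[t]=i\text{ and the attempt succeeds}.
\end{aligned}\tag{1}
$$

Thus a success copies a time stamp to the next node. The bounded ages of [1] are the minima of these ages and a positive integer $N$. We also allow $N=\infty$.

### B. Problem Formulation

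Let $w_i>0$ be the weights and $\Gamma\in(0,2]$ the budget. For an action $\mathbf a=(\alpha,\beta)$, let $D(\mathbf a)=\mathbb 1_{\{\alpha\ne0\}}+\mathbb 1_{\{\beta\ne0\}}$. The problem is

$$
\begin{aligned}
\text{minimize}\quad &J(\pi)=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_i w_i\,\mathbb E\min\{\delta_i[t],N\}\\
\text{subject to}\quad &\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\mathbb E D(\mathbf a[t])\le\Gamma .
\end{aligned}\tag{2}
$$

Its infimum over causal policies is $J^*$. We define

$$
r=\min\Big\{p_1,\ p_2,\ \frac{\Gamma}{1/p_1+1/p_2}\Big\}.\tag{3}
$$

## III. Switching-Type Structure of λ-Optimal Policies

In this section, $N<\infty$ and all $\mu_i<1$. The state is $\mathbf s=(\theta_i,x_i,y_i)_i$, where $x_i=\psi_i-\theta_i$ and $y_i=\delta_i-\psi_i$ are formed from the bounded ages. For $\lambda\ge0$, a stationary policy is *$\lambda$-optimal* if it minimizes the long-run average of $\sum_iw_i\delta_i+\lambda D(\mathbf a)$.

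After $N$ slots without arrivals, the system is in the state $\mathbf s_\infty$ where all ages equal $N$. This state has a self-loop, so every stationary policy is unichain and aperiodic. Hence the equation

$$
\mathcal L^*+h(\mathbf s)=\min_{\mathbf a}\Big\{\sum_iw_i\delta_i+\lambda D(\mathbf a)+\mathbb E\big[h(\mathbf s[t+1])\mid\mathbf s[t]=\mathbf s,\mathbf a\big]\Big\}\tag{4}
$$

has a solution, with $h$ unique up to a constant, and relative value iteration converges to it [11, Ch. 8].

**Definition 1.** An instance has the *switching property* if, whenever some minimizer in (4) has $\beta=i$, the same is true at every state obtained by increasing $y_i$.

This is the weakest reading of [1, Theorem 3], since it allows ties to be broken favorably.

**Theorem 1.** *Consider instances with $N<\infty$ and all $\mu_i<1$.*

*(a) If $p_2=1$, every instance has the switching property.*

*(b) For every $p_1\in(0,1]$ and $p_2\in(0,1)$, some three-source instance does not have it.*

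*(c) Let $I=1$, $N=30$, $w_1=2$, $\lambda=39$, and $(p_1,p_2)=(0.92,0.5)$. For all sufficiently small $\mu_1$, every $\lambda$-optimal policy takes $(\alpha,\beta)=(0,1)$ at state $(16,3,5)$ and $(1,0)$ at state $(16,3,6)$. Both states are recurrent under every such policy.*

*Proof.* See Appendix A. ∎

**Remark 1.** The proof in [1] compares relay decisions at a common value of $\alpha$, and that comparison is valid. However, increasing $y_i$ can change the optimal $\alpha$, which in turn can change the optimal $\beta$.

## IV. A Threshold-Based Policy to Solve Problem (2)

We now allow all parameters of Section II.

**Theorem 2.** *For every $\varepsilon\in(0,1]$ there is a constant $C(\varepsilon)$ such that every instance of (2) has a randomized causal policy $\pi_\varepsilon$ with the following properties.*

*(a) It is feasible, and $J(\pi_\varepsilon)\le(1+\varepsilon)J^*$.*

*(b) Each slot is, with probability at most $\varepsilon$, a backup slot with state-independent decisions. In the other slots, at most $C(\varepsilon)$ sources follow a look-up table. Every remaining source has one threshold $\tau_i\in\{0,1,\dots,\infty\}$, which decides which of its arrivals are admitted for service on both links.*

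*(c) It is computed from one LP with at most $C(\varepsilon)(I+\min\{N,1/r\})$ variables and constraints.*

Put $\eta=1/\lceil200/\varepsilon\rceil$ and $\gamma=\eta^4$. For the analysis, fix any feasible *reference policy* with cost $J<\infty$. The construction will not depend on it.

### A. Time Scales of the Sources

Call a delivery *useful* if it increases the destination's time stamp. Choose a sequence of horizons along which the following expected time averages of the reference policy converge:

- $J_i$, the average of $\min\{\delta_i,N\}$;
- $d_{ki}$, the rate of attempts for source $i$ on link $k$;
- $\nu_i$, the rate of useful deliveries of source $i$.

Useful deliveries carry distinct packets, and each such packet has crossed both links. Therefore

$$
\sum_iw_iJ_i\le J,\quad\sum_id_{ki}\le1,\quad\sum_{k,i}d_{ki}\le\Gamma,\quad\nu_i\le\min\{\mu_i,p_1d_{1i},p_2d_{2i}\}.\tag{5}
$$

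In particular, $\sum_i\nu_i\le r$. Between two useful deliveries, $\delta_i$ takes distinct positive integer values, so at most $z$ of these slots have $\delta_i<z$. Hence

$$
J_i\ge z-z^2\nu_i\qquad\text{for every real }z\text{ with }0<z\le N.\tag{6}
$$

Let $\kappa>0$ solve

$$
\sum_iw_i\min\{N,\kappa/\sqrt{w_i}\}=\kappa^2r.\tag{7}
$$

There is exactly one solution, because the left side divided by $\kappa^2$ decreases continuously and strictly from $\infty$ to $0$. Define

$$
A_i=\frac{\kappa}{\sqrt{w_i}},\quad B_i=\max\Big\{A_i,\frac1{\mu_i}\Big\},\quad N_i=\min\Big\{N,\Big\lceil\frac{B_i}{\eta^3}\Big\rceil\Big\},\quad\Lambda=\sum_iw_iN_i .
$$

The finite number $N_i$ serves as an individual AoI bound. The sources in $\mathcal D=\{i:w_iN^2<\eta\kappa^2\}$ will never be served.

**Lemma 1.** *The following bounds hold.*

*(a) $\sum_iw_i\min\{N,B_i\}\le8J$ and $\Lambda\le16J/\eta^3$.*

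*(b) $\sum_{i\in\mathcal D}w_i(N_i-J_i)\le4\eta J$.*

*(c) $\sum_{i\notin\mathcal D}1/N_i\le r/\eta$ and $\sum_{i:N_i<N}1/A_i\le r$.*

*Proof.* See Appendix B. ∎

Let $M_j=\gamma^{-9j}\lceil1/r\rceil$. The sets $\{i\notin\mathcal D:M_j<N_i\le M_{j+1}\}$, for $0\le j<1/\gamma$, are disjoint. Hence one of them has $\sum w_iN_i\le\gamma\Lambda$. Take the smallest such $j$, call this set $\mathcal M$, and put $M=M_j$. The *fast* and *slow* sources are

$$
\mathcal F=\{i\notin\mathcal D:N_i\le M\},\qquad\mathcal S=\{i\notin\mathcal D:N_i>\gamma^{-9}M\}.
$$

By Lemma 1(c),

$$
|\mathcal F|\le Mr/\eta\le2\gamma^{-9/\gamma}/\eta .\tag{8}
$$

### B. Threshold Admission

Under threshold $\tau$, an arrival of source $i$ is *admitted* if more than $\tau$ slots have passed since its previous admission. The time $X$ between admissions is $\tau$ plus a geometric variable of mean $1/\mu_i$. The admission rate is therefore $R_i(\tau)=1/(\tau+1/\mu_i)$.

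In the stationary regime, the time $U$ since the last admission satisfies $\Pr\{U=n\}=R_i(\tau)\Pr\{X>n\}$. Put $f_i(n)=\min\{n,N_i\}$, and define

$$
a_i(\tau)=\mathbb Ef_i(U),\qquad g_i(\tau)=\mu_i\sum_{n\ge0}(1-\mu_i)^nf_i(\tau+n),\qquad c_i(\tau)=\sum_{n=0}^{\tau-1}\big(g_i(\tau)-f_i(n)\big).
$$

Since $f_i$ is non-decreasing, $c_i(\tau)\ge0$.

**Lemma 2.** *For every source $i$ and integer $\tau\ge0$,*

$$
J_i+c_i(\tau)\nu_i\ \ge\ g_i(\tau)\ =\ a_i(\tau)+c_i(\tau)R_i(\tau),\qquad a_i(\tau+1)\le a_i(\tau)+1 .
$$

*Proof.* See Appendix C. ∎

### C. The Linear Program

A *block* has $T=M/\gamma$ slots, indexed by $t=0,\dots,T-1$. Put $\ell=\lceil\gamma\eta/r\rceil$. The *block MDP* involves only the fast sources and has the following elements.

- *State:* the three time stamps of each fast source, measured from the start of the block and rounded down to multiples of $\ell$. Packets that did not arrive within the block have stamp $-\infty$.
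- *Action:* a pair in $(\mathcal F\cup\{0\})^2$.
- *Cost in slot $t$:* $\sum_{i\in\mathcal F}w_i\min\{t-\sigma_i,N_i\}$, where $\sigma_i$ is the destination's rounded stamp.

Rounding commutes with copying stamps, so this is a finite-horizon MDP. Its cost is at least the true value of $\sum_{i\in\mathcal F}w_if_i(\delta_i)$.

We use the following standard fact; see [11, Sec. 5.5] and [12]. In a finite MDP with a finite horizon, the state–action probabilities of causal policies are exactly the non-negative solutions of the linear flow equations. Each solution is realized by the Markov policy that picks actions in proportion to these probabilities.

Let $z_{\mathcal F}$ be the expected cost per slot of a block policy, and let $d_k$ be its expected number of attempts per slot on link $k$. These are linear in the state–action probabilities. For each $i\in\mathcal S$, introduce variables $z_i,v_i$ and put $b_i=\lceil\gamma N_i\rceil$. With $v=\sum_{i\in\mathcal S}v_i$, the LP is

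$$
\begin{aligned}
\text{minimize}\quad&z_{\mathcal F}+\textstyle\sum_{i\in\mathcal S}w_iz_i\\
\text{subject to}\quad&\text{the flow equations and non-negativity},\\
&d_k+v/p_k\le1\quad(k=1,2),\qquad\textstyle\sum_{k}(d_k+v/p_k)\le\Gamma,\\
&0\le v_i\le\mu_i,\qquad z_i+N_i^2v_i\ge N_i,\\
&z_i+c_i(\tau)v_i\ge g_i(\tau)\quad\text{for }\tau\in\{0,b_i,2b_i,\dots,\gamma^{-2}b_i\}.
\end{aligned}\tag{9}
$$

**Lemma 3.** *The optimal value of (9) is at most $\sum_{i\in\mathcal F\cup\mathcal S}w_iJ_i+2\gamma\sum_{i\in\mathcal F}w_iN_i$.*

*Proof.* See Appendix D. ∎

From now on, $z_{\mathcal F},d_k,z_i,v_i$ denote an optimal solution. We obtain the thresholds of the slow sources as follows.

If $v_i\le\gamma/N_i$, set $\tau_i=\infty$, so that nothing is admitted. In this case (9) gives $N_i\le z_i+\gamma N_i$.

Otherwise, $1/\mu_i\le1/v_i<\gamma^{-2}b_i$. Let $\tau$ be the largest grid point in (9) with $\tau+1/\mu_i\le1/v_i$. It exists and is not the last grid point. Set $\tau_i=\tau+2b_i$. Then

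$$\tau_i+1/\mu_i>1/v_i+b_i\ge(1+\gamma^2)/v_i .$$

Since $R_i(\tau)\ge v_i$, Lemma 2 and (9) give $a_i(\tau)\le g_i(\tau)-c_i(\tau)v_i\le z_i$. Using $b_i\le2\gamma N_i$ and the last inequality of Lemma 2, we obtain

$$
R_i(\tau_i)\le v_i/(1+\gamma^2),\qquad a_i(\tau_i)\le z_i+4\gamma N_i .\tag{10}
$$

Sources in $\mathcal M\cup\mathcal D$ receive the threshold $\infty$.

### D. The Scheduling Policy

A *frame* consists of $\gamma^{-6}$ blocks, that is, $L=\gamma^{-7}M$ slots. The *base policy* operates as follows.

1. In each of the first $(1-\gamma)\gamma^{-6}$ blocks of a frame, the fast sources follow a fresh run of the block policy obtained from (9). They are silent in the remaining blocks.
2. Each slow source admits arrivals by its threshold. The admission processes start independently in their stationary regimes. List $n$ consists of the slow sources with an admission in frame $n$.
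3. Link $k$ serves list $n$ during frame $n+k$, in the slots that the fast sources leave free. It takes the listed sources in index order and repeats each until one attempt succeeds. Work unfinished at the end of the frame is abandoned.

**Proposition 1.** *The base policy makes at most $\Gamma L$ transmissions per frame in expectation. The upper limit $\tilde J$ of its time-averaged cost $\sum_iw_i\mathbb Ef_i(\delta_i[t])$ satisfies $\tilde J\le(1+132\eta)J$.*

*Proof.* See Appendix E. ∎

It remains to control ages above $N_i$. Under $\pi_\varepsilon$, each slot $t\ge1$ is independently a *backup slot* with probability $\eta$. All other slots are *regular*.

In a backup slot, link $k$ selects each source with $N_i<N$ with probability $1/(p_kA_i)$, and otherwise idles. These probabilities sum to at most $r/p_k\le1$ by Lemma 1(c). The regular slots run the base policy, which ignores everything that happens in backup slots and does not count them.

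**Proposition 2.** *The policy $\pi_\varepsilon$ is feasible, and $J(\pi_\varepsilon)\le(1+4\eta)\tilde J+36\eta J$.*

*Proof.* See Appendix F. ∎

*Proof of Theorem 2.* Since $\eta\le\varepsilon/200$, the two propositions give

$$J(\pi_\varepsilon)\le(1+172\eta+528\eta^2)J\le(1+\varepsilon)J .$$

Taking the infimum over reference policies proves (a). Part (b) follows from the construction and (8). Part (c) is proved in Section V. ∎

**Remark 2.** Let $N=\infty$, so that $A_i=\sum_j\sqrt{w_j}/(r\sqrt{w_i})$. If $\max_i\sqrt{w_i}\le\frac12\eta^{33}\sum_j\sqrt{w_j}$, then every $N_i$ exceeds $M_1$, and $\mathcal F$ is empty. Hence thresholds and backup slots alone are asymptotically optimal as $\max_i\sqrt{w_i}/\sum_j\sqrt{w_j}\to0$. The convergence is uniform in the arrival rates, the reliabilities, and the budget.

## V. Complexity Analysis

If $rN\le\varepsilon/2$, then (6) gives $J_i\ge(1-\varepsilon/2)N$ for all $i$. The idle policy is then $(1+\varepsilon)$-optimal, and we take it as $\pi_\varepsilon$. We may therefore assume $1/r\le(2/\varepsilon)\min\{N,1/r\}$.

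*Offline phase:* In each slot, the block MDP has at most $(T/\ell+2)^{3|\mathcal F|}$ states and $(|\mathcal F|+1)^2$ actions. By (8), the quantities $|\mathcal F|$, $Tr$, and $T/\ell\le Tr/(\gamma\eta)$ are bounded in terms of $\varepsilon$ alone. Each slow source adds two variables and $O(\gamma^{-2})$ constraints. This proves Theorem 2(c), with $C(\varepsilon)$ doubly exponential in a power of $1/\varepsilon$.

After sorting the weights, (7) is a piecewise quadratic equation. The coefficients $g_i,c_i$ are arithmetic and geometric sums with closed forms. Setting up the LP thus takes $O(I\log I)+C(\varepsilon)(I+\min\{N,1/r\})$ real operations, where roots, powers, and rounding count as single operations.

*Online phase:* Each slot needs one table look-up and $O(I)$ operations.

| Policy | Offline phase | Proven guarantee for (2) |
|---|---|---|
| Value iteration [1] | $O(I^2N^{6I})$ per iteration | No ratio given |
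| Drift-plus-penalty [1] | None | Feasible |
| $\pi_\varepsilon$ | LP of size $C(\varepsilon)(I+\min\{N,1/r\})$ | Feasible, ratio $1+\varepsilon$ |

## VI. Conclusion

For bounded AoI and arrival rates below one, the switching property is guaranteed exactly when the second link is error-free. For all parameters, a factor $1+\varepsilon$ is achievable with a table for boundedly many sources, one threshold for each other source, and rare backup slots. The dependence of our construction on $\varepsilon$ is far from practical, and reducing it remains open.

## Appendix

### A. Proof of Theorem 1

Symbols introduced in this proof are local to it.

**Part (a).** Induction over value iteration shows that $h$ is non-decreasing in $y_i$. Indeed, increasing $y_i$ raises the immediate cost. Under the same action and outcomes, it can only raise the next $y_i$, and it changes no other coordinate.

Now let $p_2=1$. Increasing $y_i$ changes the immediate cost equally for all actions. The expected next value of $h$ is unchanged for actions with $\beta=i$, and it does not decrease for the others. A minimizer with $\beta=i$ therefore remains a minimizer.

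**Reduction to zero arrivals.** Let all $\mu_i=\mu\to0$, and normalize $h(\mathbf s_\infty)=0$. Then $h(\mathbf s)$ is the expected sum of the cost minus $\mathcal L^*$ until $\mathbf s_\infty$ is reached, under a minimizing policy. The expected hitting time is at most $N(1-\mu)^{-IN}$, so $h$ stays bounded.

Every limit point of $(\mathcal L^*,h)$ solves (4) with $\mu=0$. That equation has one normalized solution, because $\mathbf s_\infty$ is absorbing and every other transition raises the smallest age. Hence a unique minimizer at $\mu=0$ remains the unique minimizer for all small $\mu>0$.

For $\mu=0$, describe a source by its *lifetimes* $(a,b,c)=(N-\theta,N-\psi,N-\delta)$. Let $F(n)=\sum_{t\ge1}(n-t)^+$, which equals $n(n-1)/2$ for $n\ge0$. A delivery lowers the total future AoI cost by its *gain* $w(F(b)-F(c))$. The task is to maximize the expected total gain minus $\lambda$ per attempt. Write $Q(\alpha,\beta)$ for the optimal value given the action in slot $0$. The gain of replacing one given packet by another is non-increasing in time, and strictly decreasing while positive.

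**Part (b).** Put $p=p_2$, $q=1-p$, and $\lambda=p$. A relay attempt with gain $1+e$ then has expected net value $pe$. Let $\mathbf s$ have lifetimes $(b,b,c)$, $(a,0,0)$, and $(2,2,0)$ for sources $1,2,3$, with $N=\max\{a,b\}$. Let $\mathbf s'$ have $c-1$ in place of $c$, which raises $y_1$ by one.

*Choice of $m,c,a$.* Fix an integer $m>1/p_1$. For $e=(e_0,\dots,e_m)$, define the linear forms

$$
Y(e)=\sum_{t=1}^mpq^{t-1}e_t,\qquad\Delta(e)=Y(e)-\sum_{t=2}^m(t-1)p^2q^{t-2}e_t,
$$

$$
P(e)=p\big(e_0-Y(e)\big)-p_1q\Delta(e).
$$

At the all-ones vector, $Y=1-q^m$ and $\Delta=mpq^{m-1}$, so $P=pq^m(1-p_1m)<0$. We can therefore fix $c\ge m+2$ with $P\big((c-1-t)_{t=0}^m\big)<0$. Also fix $a$ with $(1+p)F(a-m)>F(a-1)$. We will take $b$ large.

*Source 1.* Put $d=2/(b+c-2m-2)$ and $w_1=d/(b-c)$. For $t\le m+1$, the gain in slot $t$ is $1+e_t$ from $\mathbf s$ and $1+e'_t$ from $\mathbf s'$, where

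$$e_t=(m+\tfrac12-t)d,\qquad e'_t=e_t+w_1(c-1-t).$$

As $b\to\infty$, we have $d\to0$ and $w_1=o(d)$. So for large $b$, attempts are profitable exactly in slots $0,\dots,m$, from either state. The ratio $\Delta(e)/d$ is a positive constant, because the two sums in $\Delta$ average the sequence $e_t^+$ over the times of the first and second success. Consequently, $\Delta(e')/\Delta(e)\to1$. By the choice of $c$, we also have $P(e')<P(e)$.

*Source 2.* If its packet is at the relay in slot $t$, its value in isolation is

$$Z_t=\sum_{n\ge t}pq^{n-t}\big(w_2F(a-n)-1\big)^+ .$$

The value $Z_1$ is continuous and unbounded in $w_2$, and strictly increasing once positive. Choose $w_2$ so that

$$\xi:=p_1Z_1-\lambda=\tfrac12p_1(1+q)\Delta(e).$$

For large $b$, we then have $p_1q\Delta<\xi<p_1\Delta$ at both $e$ and $e'$.

*Play after slot 0.* As $b\to\infty$, $w_2$ tends to the weight at which $p_1Z_1=\lambda$. At that weight, $w_2F(a-1)\ge1+Z_1\ge1+p$, so $w_2F(a-m)>1$ and $Z_1>\dots>Z_{m+1}$. Thus each of the following loses an amount bounded away from zero on source 2:

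- a link-1 attempt for source 2 in a slot $t\ge1$, which loses at least $\lambda-p_1Z_2$;
- skipping its undelivered packet at the relay in a slot $t\le m$, which loses at least $Z_t-Z_{t+1}$.

Source 1 contributes only $O(d)$ in expected net value, and source 3 has no gain after slot $0$. For large $b$, neither choice is therefore optimal. So source 2 is abandoned unless it crosses link 1 in slot $0$. If it does cross, it has priority at the relay, which lowers the remaining value of an undelivered source 1 from $Y$ to $Y-\Delta$.

*Slot 0.* With $e'$ in place of $e$ at $\mathbf s'$, it follows that

$$
\begin{aligned}
Q(0,0)&=Y,&Q(2,0)&=Q(0,0)+\xi-p_1\Delta,\\
Q(0,1)&=pe_0+qY,&Q(2,1)&=Q(0,1)+\xi-p_1q\Delta,\\
Q(0,3)&=p(w_3-1)+Y,\qquad&Q(2,3)&=Q(0,3)+\xi-p_1\Delta.
\end{aligned}
$$

Every other action wastes an attempt and is strictly worse than one of these. Since $e_0>Y$, both states satisfy

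$$Q(2,1)>Q(0,1)>Q(0,0)>Q(2,0),\qquad Q(0,3)>Q(2,3).$$

Moreover, $Q(2,1)-Q(0,0)=P+\xi>0$. Choose $w_3>1$ with

$$P(e')+\xi<p(w_3-1)<P(e)+\xi .$$

The unique optimal action is then $(2,1)$ at $\mathbf s$ and $(0,3)$ at $\mathbf s'$. This proves (b).

**Part (c).** The two states have lifetimes $(14,11,6)$ and $(14,11,5)$. A relay attempt has expected net value $F(b)-F(c)-39$, evaluated at the current lifetimes.

For the packet now at the relay, this value is $1$ or $6$ in slot $0$, and it is non-positive later. If the transmitter's packet reaches the relay, its net values in slots $1,\dots,4$ are $(29,21,13,5)$ or $(33,24,15,6)$, and they are negative later. Weighting by $1,\frac12,\frac14,\frac18$ gives $V=43.375$ or $V=49.5$.

From slot $2$ on, that packet is worth at most $33<39$. Hence no link-1 attempt after slot $0$ is profitable. If the older packet has been delivered, the newer one is worthless, since $F(13)-F(10)=33<39$. We obtain:

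| Lifetimes | $Q(0,0)$ | $Q(0,1)$ | $Q(1,0)=0.92V-39$ | $Q(1,1)=Q(0,1)+0.46V-39$ |
|---|---|---|---|---|
| $(14,11,6)$ | $0$ | $\mathbf 1$ | $0.905$ | $-18.0475$ |
| $(14,11,5)$ | $0$ | $6$ | $\mathbf{6.54}$ | $-10.23$ |

The stated actions are thus the unique minimizers for small $\mu$.

Next consider the lifetimes $(30,0,0)$, $(29,29,0)$, $(30,25,25)$, and $(30,24,24)$. In each, only one of the two transmissions can change the state. One attempt per remaining hop earns at least $0.92(F(29)-F(24)-39)-39>0$. Idling is strictly worse, since any profitable plan earns more when started one slot earlier. So making just that transmission is the unique minimizer for small $\mu$.

The excess average cost of a stationary policy is the stationary mean of its gaps to the minimum in (4). A $\lambda$-optimal policy therefore uses minimizers at all its recurrent states. Starting from the recurrent state $\mathbf s_\infty$, the following sequence thus has positive probability:

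1. A packet arrives and crosses both links in two slots.
2. A second packet arrives $5$ or $6$ slots after the first and crosses link 1 at once.
3. A third packet arrives $3$ slots after the second.

If all further attempts fail and nothing else arrives, the lifetimes $16$ slots later are $(14,11,6)$ or $(14,11,5)$. Both states are therefore recurrent, which proves (c). ∎

### B. Proof of Lemma 1

Write $\bar A_i=\min\{N,A_i\}$. Taking $z=\bar A_i/2$ in (6) gives $w_iJ_i\ge w_i\bar A_i/2-\kappa^2\nu_i/4$. Summing and using (7), we get

$$\sum_iw_i\bar A_i=\kappa^2r\le4J.$$

Taking $z=\min\{N,1/\mu_i\}/2$ and using $\nu_i\le\mu_i$ gives $\min\{N,1/\mu_i\}\le4J_i$. These two bounds and $N_i\le2\eta^{-3}\min\{N,B_i\}$ prove (a).

For $i\in\mathcal D$, (6) with $z=N$ gives $w_i(N_i-J_i)\le w_iN^2\nu_i\le\eta\kappa^2\nu_i$. Summing proves (b).

Equation (7) can be written as $\sum_i\bar A_i/A_i^2=r$. If $i\notin\mathcal D$, then $\bar A_i^2\ge\eta A_i^2$, so its term is at least $\eta/\bar A_i\ge\eta/N_i$. If $N_i<N$, then $A_i<N$, so its term is $1/A_i$. This proves (c). ∎

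### C. Proof of Lemma 2

Drop the index $i$ from $f,g,a,R,\mu$ and the ages, and write $\bar g=g(\tau)$ and $c=c_i(\tau)$. The law of $U$ gives

$$a(\tau)=R(\tau)\Big(\sum_{n<\tau}f(n)+\bar g/\mu\Big)=\bar g-cR(\tau).$$

Under threshold $\tau+1$, the law of $U-1$ given $U\ge1$ equals the law of $U$ under threshold $\tau$. Since $f(0)=0$ and $f(n+1)\le f(n)+1$, we get $a(\tau+1)\le a(\tau)+1$.

For the lower bound, define the bounded function

$$
\phi(n)=\begin{cases}\sum_{k=n}^{\tau-1}(f(k)-\bar g),&n\le\tau,\\(g(n)-\bar g)/\mu,&n\ge\tau.\end{cases}
$$

It is non-positive up to $\tau$ and non-negative from $\tau$ on, with $\phi(0)=-c$. From $g(n)=\mu f(n)+(1-\mu)g(n+1)$, we obtain

$$
\phi(n)=f(n)-\bar g+\mu\min\{\phi(n+1),0\}+(1-\mu)\phi(n+1),\tag{11}
$$

$$
\phi(n+1)-\phi(n)=g(\max\{n+1,\tau\})-f(n)\ge0 .
$$

These increments are non-increasing for $n\le\tau-1$ because $f$ is non-decreasing. They are non-increasing for $n\ge\tau-1$ because $f$ is concave. So $\phi$ is non-decreasing and concave.

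For $\theta\le\delta$, put

$$\Phi(\theta,\delta)=\min\{\phi(\delta),c+\phi(\theta)\}=\phi(\delta)-[\phi(\delta)-\phi(\theta)-c]^+ .$$

By (11) and concavity,

$$
\begin{aligned}
&f(\delta)-\bar g+\mu\Phi(0,\delta+1)+(1-\mu)\Phi(\theta+1,\delta+1)\\
&\qquad=\phi(\delta)-(1-\mu)[\phi(\delta+1)-\phi(\theta+1)-c]^+\ \ge\ \Phi(\theta,\delta).
\end{aligned}\tag{12}
$$

Let $\chi[t]$ indicate a useful delivery in slot $t$. Then

$$c\chi[t]+\Phi(\theta[t+1],\delta[t+1])\ge\Phi(\theta[t+1],\delta[t]+1).$$

This is an equality if $\chi[t]=0$. If $\chi[t]=1$, the left side is at least $c+\phi(\theta[t+1])$, which bounds the right side. Together with (12), this gives

$$\mathbb Ef(\delta[t])+c\,\mathbb E\chi[t]-\bar g\ge\mathbb E\Phi(\theta[t],\delta[t])-\mathbb E\Phi(\theta[t+1],\delta[t+1]).$$

Average over $t$. Since $\Phi$ is bounded and $f(\delta)\le\min\{\delta,N\}$, we obtain $J_i+c\nu_i\ge\bar g$. ∎

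### D. Proof of Lemma 3

For each $n\ge0$, define a block policy as follows. It privately simulates the first $nT$ slots of the reference policy. During the block, it also simulates the arrivals and attempts of the non-fast sources, and it copies the reference policy's attempts for fast sources. Its expected attempt counts equal those of the reference policy for fast sources in slots $nT,\dots,(n+1)T-1$.

Consider a block slot $t\ge M$ and a fast source $i$. If the reference age is below $N_i\le M$, the destination's packet arrived within the block. Its block stamp is then correct up to rounding. In all cases, the block cost of source $i$ exceeds its reference cost by at most $w_i(\ell-1)$. By Lemma 1(c), $\ell-1<\gamma\eta/r\le\gamma N_i$. The first $M$ slots add at most $w_iN_iM/T=\gamma w_iN_i$ to the average.

Average over $n$ along the horizons used in (5). The flow polytope is convex and compact, so it contains a point with

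$$d_k=\sum_{i\in\mathcal F}d_{ki},\qquad z_{\mathcal F}\le\sum_{i\in\mathcal F}w_i(J_i+2\gamma N_i).$$

For $i\in\mathcal S$, take $v_i=\nu_i$ and $z_i=J_i$. All constraints of (9) hold by (5), (6), and Lemma 2. ∎

### E. Proof of Proposition 1

*Budget.* By (10), a list has expected length at most $Lv$. Each entry uses at most $1/p_k$ attempts on link $k$ in expectation. The expected total per frame is therefore at most $L\sum_k(d_k+v/p_k)\le\Gamma L$.

*Completion of the lists.* Slow sources have $\gamma N_i\ge3L$, so $\tau_i>L$. Each has at most one admission per frame, and membership in a list is independent across sources.

Fix a slow source $i$ and condition on its entire admission process. Consider link $k$ in a frame where it serves a list containing $i$. Let $W_1$ be the number of slots used by fast sources, and let $W_2$ be the number of attempts needed to finish the list.

We may draw the outcomes of fast and slow attempts from separate independent sequences, since this does not change the law of the system. Then $W_1$ and $W_2$ are independent, and the list is finished whenever $W_1+W_2\le L$.

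By (9), (10), and $1/p_k\le1/r\le M$,

$$
\mathbb E(W_1+W_2)\le(1-\gamma)Ld_k+M+\frac{L(1-d_k)}{1+\gamma^2}\le M+\Big(1-\frac{\gamma^2}2\Big)L\le\Big(1-\frac{\gamma^2}4\Big)L .
$$

The variable $W_1$ is a sum of at most $L/T$ independent terms in $[0,T]$, so its variance is at most $TL/4$. The variable $W_2$ is a sum of independent terms, each an indicator times a geometric variable with second moment at most $2/p_k^2$. Hence

$$\operatorname{Var}W_2\le2(1+Lv)/p_k^2\le2M(M+L)\le4\gamma TL .$$

The total variance is at most $TL$. By Chebyshev's inequality, the list is left unfinished with conditional probability at most $16T/(\gamma^4L)=16\gamma^2\le\gamma$.

*Slow sources.* Let $\tau_i<\infty$ and $t\ge3L+N_i$. Let $U$ be the time since the last admission of source $i$, measured at slot $t-3L$.

If $U<N_i$, this admission occurred after slot $0$, and both frames serving its list end before slot $t$. With conditional probability at least $1-2\gamma$, both links finish the list, and then $\delta_i[t]\le U+3L$. If $U\ge N_i$, then $f_i(\delta_i[t])\le f_i(U)$ trivially. By stationarity and (10),

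$$\mathbb Ef_i(\delta_i[t])\le a_i(\tau_i)+3L+2\gamma N_i\le z_i+7\gamma N_i .$$

The final bound also holds when $\tau_i=\infty$, because then $N_i\le z_i+\gamma N_i$.

*Total cost.* The fast sources cost at most $z_{\mathcal F}+\gamma\sum_{i\in\mathcal F}w_iN_i$ per slot on average. The sources in $\mathcal M$ cost at most $\gamma\Lambda$. Lemma 3 and Lemma 1(a),(b) now give

$$\tilde J\le\sum_iw_iJ_i+8\gamma\Lambda+4\eta J\le(1+132\eta)J.\qquad∎$$

### F. Proof of Proposition 2

*Budget.* A backup slot uses at most $r(1/p_1+1/p_2)\le\Gamma$ transmissions in expectation. The run of the base policy on its own clock is independent of the positions of the backup slots. By Proposition 1, its first $n$ slots use at most $\Gamma(n+L)$ transmissions in expectation. So the first $H$ real slots use at most $\Gamma(H+L)$, which proves feasibility.

*Ages up to $N_i$.* Let $0=t_0<t_1<\cdots$ be the regular slots. The gaps $X_n=t_n-t_{n-1}$ are independent and geometric, with

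$$\mathbb EX_n\le\mathbb EX_n^2=\frac{1+\eta}{(1-\eta)^2}\le1+4\eta .$$

For $n\ge1$, let $\tilde\delta_i[n]\in[1,n]$ be the destination age in the run of the base policy on its own clock. Additional arrivals and transmissions can only increase time stamps. Hence, for $t_{n-1}<t\le t_n$,

$$\delta_i[t]\le t_n-t_{n-\tilde\delta_i[n]} .$$

The right side is a sum of $\tilde\delta_i[n]$ gaps, and $\tilde\delta_i[n]$ is independent of the gaps. Since $\mathbb E[X_nX_j]\le\mathbb EX_n^2$,

$$\mathbb E\sum_{t_{n-1}<t\le t_n}f_i(\delta_i[t])\le(1+4\eta)\,\mathbb Ef_i(\tilde\delta_i[n]).$$

Sum over $n\le H$ and use $t_H\ge H$. The average of $\sum_iw_i\mathbb Ef_i(\delta_i[t])$ then has upper limit at most $(1+4\eta)\tilde J$.

*Ages above $N_i$.* Only sources with $N_i<N$ incur further cost. For such a source, search backward from slot $t$ for the following events, in order:

1. the last successful backup attempt for source $i$ on link 2 before slot $t$;
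2. the last successful backup attempt for source $i$ on link 1 before that slot;
3. the last arrival of source $i$ in or before the latter slot.

Extend the independent trials to slots $t\le0$, so that the search always ends. The three search lengths are geometric with parameters $\eta/A_i$, $\eta/A_i$, and $\mu_i$, each at least $\eta/B_i$. Their sum $Z$ therefore satisfies $\mathbb EZ^2\le18B_i^2/\eta^2$.

We have $\delta_i[t]\le Z$. This also holds when the search reaches a slot $\le0$, because $\delta_i[t]\le t$. Using $(Z-N_i)^+\le Z^2/(4N_i)$ and $N_i\ge B_i/\eta^3$, we get

$$\mathbb E(\delta_i[t]-N_i)^+\le4.5\,\eta B_i .$$

These sources have $B_i<N$, so Lemma 1(a) bounds their total weighted excess by $36\eta J$. ∎
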